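# CONSISTENT INDUCTIVE INFERENCE IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

Can a rule for predicting events from their past obey the laws of logic and still be sure of some success, whatever the world is like?

In [10], Koppel studies methods which rank hypotheses in a hierarchy and adopt the first one that fits the observations. He calls a method *consistent* if its predictions commute with the Boolean connectives. He argues that this requirement costs nothing in accuracy, and he shows that each consistent method has a worst, or "unpredictable", world. His time is discrete, and in discrete time no method has a guarantee of success to lose. By Putnam's diagonal argument [13], one can build a world that contradicts each prediction in turn.

Continuous time is different. Hardin and Taylor [5] found that when the moments are the real numbers, a well-ordered hierarchy of all hypotheses predicts *every* predicate from its strict past at all but countably many moments. George [4] discusses this theorem as a possible answer to Hume. Later work [1, 2, 6] asks which symmetries of time such a method can respect. We ask Koppel's question: which laws of logic and probability can it respect?

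Our results, all proved in ZFC, are as follows. First, a method can respect a set of connectives and predict every predicate almost everywhere if and only if each connective is affine modulo 2. In the affine case the method can be linear and time-invariant. Merely respecting entailment already rules out such success.

Next we consider the weakest guarantee, that of being right at least once. One consistent method is right about each finite world on a set of full outer measure. For countable worlds the question depends on large cardinals. Our main theorem says that each of these statements is *equiconsistent with the existence of a measurable cardinal*:

- Some consistent method is right about each countable world at some moment.
- Some finitely additive forecaster has, in each countable world, a moment at which the probabilities it gives to the true predicates are bounded away from zero.

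Both are false in Gödel's constructible universe $L$.

The main step is a colouring theorem for finitely additive measures. Its two-valued case is in substance the theorem of Kunen, Szymański and Tall [11] on Baire irresolvable spaces. Their argument is topological, and it does not carry over to real-valued measures, because the sets of large measure do not form a filter. We force with systems of measures instead.

Finally, we show that a method which only respects entailment has an unpredictable countable world if it is time-invariant, or if $V=L$.

## II. *Methods and Worlds*

A *moment* is a real number. A *predicate* is a set of moments, identified with its characteristic function. We write $\sim P$ for the complement of $P$, $\lambda$ for Lebesgue measure and $\mathfrak c$ for the cardinality of $\mathbb R$.

Definition. A *method* assigns to each moment $t$ and predicate $P$ a predicate $E_t(P)$, so that

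a) $E_t(P)$ agrees with $P$ before $t$ and depends only on $P\cap(-\infty,t)$;

b) if $t<u$ and $E_t(P)$ agrees with $P$ before $u$, then $E_u(P)=E_t(P)$.

These are Koppel's conditions with real time in place of discrete time; b is his "tenacity". Our negative results do not use b. Put
$$\varphi(P)=\{t: t\in E_t(P)\},\qquad \mathrm{Err}(P)=P\,\triangle\,\varphi(P).$$
Thus $\varphi(P)$ is the set of moments at which $P$ is predicted to hold. Hardin and Taylor well-order the predicates and let $E_t(P)$ be the first one that agrees with $P$ before $t$. Each $\mathrm{Err}(P)$ is then a well-ordered subset of $\mathbb R$, and so is countable.

A *world* is a Boolean algebra $W$ of predicates. A method is *right about $W$ at $t$* if $t\notin\mathrm{Err}(P)$ for all $P\in W$. We call $W$ *unpredictable* if there is no such $t$. No countable world is unpredictable for the Hardin-Taylor method. Some bound on size is needed, since no method is right at $t$ about both $\emptyset$ and $\{t\}$.

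Definition. A method *respects* a Boolean function $B$ if always
$$E_t(B(P_1,\dots,P_n))=B(E_t(P_1),\dots,E_t(P_n)).$$
It is *consistent* if it respects every $B$. It is *monotone* if $P\subseteq Q$ implies $\varphi(P)\subseteq\varphi(Q)$. It is *time-invariant* if always $E_{t+a}(P+a)=E_t(P)+a$.

Consistent methods are monotone. By a, a monotone method satisfies

(M) if $P\cap(-\infty,t)\subseteq Q$ and $t\in\varphi(P)$, then $t\in\varphi(Q)$.

*Crossing Lemma.* If a method is monotone and $P\cap Q=\{t\}$, then $t\in\mathrm{Err}(P)\cup\mathrm{Err}(\sim Q)$.

Proof. If $t\notin\mathrm{Err}(P)$ then $t\in\varphi(P)$, and (M) gives $t\in\varphi(\sim Q)$. QED

Koppel's Repetition Theorem says that a consistent method copies an earlier moment. Here it copies along an ultrafilter. Call an ultrafilter on $\mathbb R$ a *left ultrafilter at $t$* if it contains every interval $(t-\varepsilon,t)$.

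*Ultrafilter Lemma.* For a consistent method, $U_t=\{P:t\in\varphi(P)\}$ is an ultrafilter containing $(-\infty,t)$. Conversely, any choice of a left ultrafilter $U_t$ at each $t$ arises from a consistent method.

Proof. The first claim follows from consistency and a. For the second, let $E_t(P)$ agree with $P$ before $t$ and be constant from $t$ on, with value 1 exactly when $P\in U_t$. This is a Boolean homomorphism satisfying a. If $E_t(P)$ agrees with $P$ before $u>t$, then $P$ has the predicted value throughout $(t,u)\in U_u$. This gives b. QED

Definition. A *forecaster* assigns to each $t$ a finitely additive probability $m_t$ on all predicates, with $m_t((-\infty,t))=1$. A world $W$ is *unpredictable* for it if for every $t$,
$$\inf\{m_t(P): P\in W,\ t\in P\}=0 .$$

The condition on $m_t$ says just that $m_t(P)$ depends only on the past of $P$. A consistent method gives a forecaster with values 0 and 1, and the two meanings of "unpredictable" then agree.

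## III. *Connectives*

*Connective Theorem.* For a set $\mathcal C$ of Boolean functions the following are equivalent.

i) Some method respects every member of $\mathcal C$ and has $\lambda(\mathrm{Err}(P))=0$ for all $P$.

ii) Some time-invariant method respects every member of $\mathcal C$ and has $\mathrm{Err}(P)$ well-ordered for all $P$.

iii) Every member of $\mathcal C$ has the form $a_0+a_1x_1+\dots+a_nx_n \pmod 2$.

We need one positive and one negative result. The positive one holds over any field. Over the reals it gives a linear time-invariant filter which predicts every signal exactly at all but countably many moments.

*Linear Prediction Theorem.* Let $F$ be a field and $S$ the space of all functions $\mathbb R\to F$. There are linear maps $E_t:S\to S$ which satisfy a and b, are time-invariant, fix the constant functions, and make $\{t:E_t(x)(t)\ne x(t)\}$ well-ordered for every $x\in S$.

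Proof. Let $S_+$ consist of the functions whose support is bounded below. Let $H\subseteq S_+$ consist of those with well-ordered support, and $K\subseteq H$ of those whose support has finitely many points below each real. Write $\delta_a$ for the characteristic function of $\{a\}$.

For $k\in K$ and $x\in S_+$ the convolution $(kx)(t)=\sum_s k(s)x(t-s)$ is a finite sum. It makes $K$ a commutative ring and $S_+$ a $K$-module. Below any given moment, $kx$ is a finite combination of translates of $x$, so $H$ is a submodule.

In fact $K$ is a field. If the support of $k$ has least point $a$, then $k=k(a)\delta_a(\delta_0-g)$ with $g$ supported in some $[\varepsilon,\infty)$, $\varepsilon>0$. The geometric series in $g$ gives an inverse, whose support has least point $-a$.

We claim that there is a $K$-linear map $e:S_+\to H$, equal to the identity on $H$, such that

(\*) if $x$ vanishes on $(-\infty,t]$, then so does $e(x)$.

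The argument follows Ingleton's non-Archimedean Hahn-Banach theorem [8]. By Zorn's lemma it suffices to extend such a map from a $K$-subspace $Z\supseteq H$ to $Z\oplus Kx$, where $x\in S_+\setminus Z$.

Whenever some $z\in Z$ agrees with $x$ on $(-\infty,t]$, let $h$ agree with $e(z)$ there. These prescriptions are compatible by (\*). Let $h$ be zero elsewhere. Its support is well-ordered below each of its points, so $h\in H$. Put $e(z+kx)=e(z)+kh$. Suppose that $z+kx$ vanishes on $(-\infty,t]$ and that the support of $k$ has least point $a$. Then $k^{-1}z+x$ vanishes on $(-\infty,t-a]$, and hence so does $e(k^{-1}z)+h$. Multiplying by $k$ gives (\*), and the claim follows.

Write $x^{<t}$ and $x^{\ge t}$ for $x$ cut down to $(-\infty,t)$ and to $[t,\infty)$. For $x\in S_+$ put
$$D_t(x)=x^{<t}-e(x^{<t})^{\ge t}.$$
These maps are linear and time-invariant, and satisfy a. Applying (\*) to $x^{\ge t}-x(t)\delta_t$ gives $e(x^{\ge t})(t)=x(t)$. Therefore $D_t(x)(t)=x(t)-e(x)(t)$, and the errors form the support of $e(x)$.

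To check b, let $y=D_t(x)$ and $u>t$. Then $e(y)=e(x^{<t})^{<t}$ and $y^{\ge u}\in H$. Hence
$$D_u(y)=y^{<u}-(e(y)-y^{\ge u})^{\ge u}=y .$$
If $y$ agrees with $x$ before $u$, it follows that $D_u(x)=y$.

It remains to pass from $S_+$ to $S$. The finitely supported functions form an integral domain $R\subseteq K$, which acts on all of $S$ by convolution. As an $R$-module $S_+$ is torsion-free and divisible, hence injective. So there is an $R$-linear map $\pi:S\to S_+$ which is the identity on $S_+$ and zero on the constants. Put
$$E_t(x)=x-\pi x+D_t(\pi x).$$
If $x$ vanishes before $t$ then $x\in S_+$ and $E_t(x)=0$, so $E_t$ depends only on the past. It fixes the constants, and it inherits the other properties from $D_t$. QED

*Entailment Theorem.* If a map $\varphi$ satisfies (M), there are two predicates whose error sets together meet every compact set of positive measure.

Proof. By Bernstein's construction, partition $\mathbb R$ into sets $B_\xi$ $(\xi<\mathfrak c)$, each meeting every compact set of positive measure. Put $O_\xi=B_\xi\setminus\varphi(\sim B_\xi)$. Call a compact set of positive measure *poor* if it meets $O_\xi$ for fewer than $\mathfrak c$ indices $\xi$.

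Let $Y$ be the union of a maximal disjoint family of poor sets. The family is countable and $\mathfrak c$ has uncountable cofinality, so some $O_\eta$ misses $Y$. Then $B_\eta\cap Y\subseteq\mathrm{Err}(\sim B_\eta)$.

There are at most $\mathfrak c$ compact sets of positive measure disjoint from $Y$, and none is poor. By recursion choose in each a point of some $O_\xi$, never using an index twice. Let $D$ be the set of chosen points. If $t\in D\cap O_\xi$ then $D\setminus\{t\}\subseteq\ \sim B_\xi$, so $t\notin\varphi(D)$ by (M). Thus $D\subseteq\mathrm{Err}(D)$.

Any compact set of positive measure contains another which lies inside $Y$ or outside $Y$. Hence $\sim B_\eta$ and $D$ are as required. QED

Proof of Connective Theorem. The Linear Prediction Theorem for the two-element field shows that iii implies ii, and ii clearly implies i.

Assume i, and suppose that $B\in\mathcal C$ is not affine. Write $B$ as a multilinear polynomial modulo 2, and take a minimal one of its monomials of degree at least 2. Set the variables outside that monomial to 0, and all but two of those inside it to 1. The result is $(x+a)(y+b)+c$ for some constants $a,b,c$. This function is conjunction, or disjunction, or is not monotone. In the last case fixing one variable gives negation, and composing then gives conjunction.

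The set $N=\mathrm{Err}(\emptyset)\cup\mathrm{Err}(\mathbb R)$ is null. For $t\notin N$ the prediction at $t$ commutes with $B$ and with both constants. So it commutes with conjunction or with disjunction, and is monotone in $P$. Thus $P\mapsto\varphi(P)\setminus N$ satisfies (M) and has null error sets. This contradicts the Entailment Theorem. QED

## IV. *What Consistent Methods Can Do*

*Finite World Theorem.* There is a time-invariant consistent method which predicts every Lebesgue measurable predicate almost everywhere, and which is right about each finite world at some moment of every set of positive Lebesgue measure.

Proof. We use idempotent ultrafilters, as in the construction of maximal invariant topologies on groups (see [7]). For an ultrafilter $p$ on $\mathbb R$ put $\varphi_p(P)=\{t:P-t\in p\}$. With $q+p=\{P:\varphi_p(P)\in q\}$, the ultrafilters form a compact right topological semigroup. By the Ellis-Numakura lemma, each nonempty closed subsemigroup contains a $p$ with $p+p=p$ [7].

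Let $T$ consist of the ultrafilters containing every measurable set of left density 1 at 0. It is nonempty and closed. If $p\in T$ and $P$ is measurable, then $\varphi_p(P)\triangle P$ is null by Lebesgue's density theorem. It follows that $T$ is a subsemigroup.

Choose an idempotent $p\in T$ and apply the construction of the Ultrafilter Lemma to its translates. The resulting method is time-invariant, and $\varphi=\varphi_p$ satisfies $\varphi\circ\varphi=\varphi$. So for every $P$,
$$\varphi(\mathrm{Err}(P))=\varphi(P)\triangle\varphi(\varphi(P))=\emptyset .$$
A finite union $N$ of error sets therefore has $\varphi(N)=\emptyset$, and so contains no measurable set of positive measure. QED

*Borel Theorem.* Some consistent method makes only countably many errors on each Borel predicate if and only if the continuum hypothesis holds.

Proof. Assume the continuum hypothesis. Write the Borel sets as an increasing union of countable worlds $W_\alpha$ $(\alpha<\omega_1)$. Let $N_\alpha$ be the set of those $t$ which belong to some member of $W_\alpha$ and are isolated from the left in it. Each $N_\alpha$ is countable. For fixed $t$, the predicates true at $t$ in the worlds $W_\alpha$ with $t\notin N_\alpha$ have, together with the intervals $(t-\varepsilon,t)$, the finite intersection property. Extend this family to an ultrafilter $U_t$. The resulting method has $\mathrm{Err}(P)\subseteq N_\alpha$ for $P\in W_\alpha$.

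For the converse we use Sierpiński's device of rows and columns. The Cantor set is homeomorphic to its square. So it splits into $\mathfrak c$ compact rows and also into $\mathfrak c$ compact columns, each row meeting each column in one point. Suppose that $\mathfrak c>\aleph_1$ and that a method as stated exists. Choose $\aleph_1$ rows. Some column $Q$ misses all their error sets. By the Crossing Lemma, the $\aleph_1$ points where $Q$ meets these rows lie in $\mathrm{Err}(\sim Q)$, a contradiction. QED

*Extension Theorem.* Suppose that $\lambda$ extends to a countably additive measure on all sets of reals. Then there are such an extension $\mu$ and a consistent method with $\mu(\mathrm{Err}(P))=0$ for every $P$.

Proof. Let $\mu_0$ be an extension. Maharam's lifting theorem [12] gives a Boolean homomorphism $\Lambda$ from predicates to predicates such that $\Lambda(P)\triangle P$ is always $\mu_0$-null, and $\Lambda(P)=\emptyset$ when $P$ is $\mu_0$-null. Put $p_t=\{P:t\in\Lambda(P)\}$. We must arrange that these ultrafilters look only at the past.

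For $\mu_0$-almost every $t$, $p_t$ contains each rational open interval around $t$ and does not contain $\{t\}$. It is then a left ultrafilter at $t$ or the mirror image of one. Let $A$ be the set of $t$ at which it is a left ultrafilter. After reflecting $\mu_0$ and $\Lambda$ if necessary, we have $\mu_0(A)>0$.

By the Radon-Nikodym theorem there is a Borel function $g$ with $0\le g\le1$ and $\mu_0(B\cap A)=\int_B g\,d\lambda$ for Borel $B$. Put $Z=\{g>0\}$ and
$$\nu(P)=\int_{P\cap A\cap Z}\frac{d\mu_0}{g}.$$
Then $\nu(B)=\lambda(B\cap Z)$ for Borel $B$. Enumerate the rationals as $q_n$. Since $\lambda(Z)>0$, there are disjoint Borel sets $Z_n\subseteq Z+q_n$ covering almost all of $\mathbb R$. The measure
$$\mu(P)=\sum_n\nu((P\cap Z_n)-q_n)$$
extends $\lambda$ and is carried by the union of the sets $A_n=Z_n\cap(A+q_n)$.

For $t\in A_n$ put $U_t=\{P:P-q_n\in p_{t-q_n}\}$. At other moments take any left ultrafilter. For the resulting method, $(\mathrm{Err}(P)\cap A_n)-q_n$ lies in the $\mu_0$-null set $(P-q_n)\triangle\Lambda(P-q_n)$. Hence $\mu(\mathrm{Err}(P))=0$. QED

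## V. *Unpredictability and Measurable Cardinals*

*Main Theorem.* Each of the following statements implies the next.

i) Lebesgue measure extends to a countably additive measure on all sets of reals.

ii) Some consistent method has no unpredictable countable world.

iii) Some forecaster has no unpredictable countable world.

iv) There is an inner model with a measurable cardinal.

Consequently ii and iii are false in $L$, and each is equiconsistent over ZFC with the existence of a measurable cardinal.

The step from iii to iv does not use the order of time. It applies even to a forecaster who sees every moment except the present. So we work on an arbitrary set $X$.

Definition. A *kernel* $k$ assigns to each $t\in X$ a nonnegative finitely additive measure $k_t$ on all subsets of $X$, with $k_t(X)\le1$ and $k_t(\{t\})=0$. A *colouring* is a map $c$ from $X$ to a countable set. It is *$\delta$-thin* for $k$ if
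$$k_t(\{s:c(s)=c(t)\})\le\delta\quad\text{for every } t\in X.$$
Let $r(k)$ be the infimum of the $\delta$ for which a $\delta$-thin colouring exists. Call $k$ *negligible* if $r(k)=0$, and *resistant* otherwise.

*Colouring Theorem.* If there is no inner model with a measurable cardinal, then every kernel on every set is negligible.

Kernels are added and compared at each point and each set, and $l\le k$ implies $r(l)\le r(k)$. The *domain* of $k$ is $\{t:k_t\ne0\}$. Define $k|A$ by $(k|A)_t(B)=k_t(B\cap A)$ for $t\in A$, and $(k|A)_t=0$ for $t\notin A$. We say that $k$ *lives on* $A$ if $k=k|A$. A kernel is *$\theta$-heavy* if it lives on its domain and $k_t(X)\ge\theta$ throughout that domain.

*Kernel Lemma.*

i) If $X$ is partitioned into countably many sets $A_n$, then $r(k)=\sup_n r(k|A_n)$.

ii) A sum of negligible kernels living on pairwise disjoint sets is negligible.

iii) A kernel which is a countable sum of negligible kernels is negligible.

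iv) If $r(k)>2\theta>0$, then some restriction $k|G$ is resistant and $\theta$-heavy.

Proof. For i, take a $\delta$-thin colouring $c_n$ for each $k|A_n$ and give $t\in A_n$ the colour $(n,c_n(t))$. This is $\delta$-thin for $k$. The other inequality is monotonicity.

For ii, use on each of the disjoint sets a $\delta$-thin colouring by natural numbers. No point gives any measure to the other sets.

For iii, let $k=\sum_{i\ge1}k^i$ and let $c_i$ be $\delta2^{-i}$-thin for $k^i$. Choose $n(t)$ with $\sum_{i>n(t)}k^i_t(X)\le\delta$. Colour $t$ by the finite sequence $(c_1(t),\dots,c_{n(t)}(t))$. This colouring is $2\delta$-thin for $k$.

For iv, consider the sets $A$ such that $k_t(A)\ge\theta$ for all $t\in A$. Their union $G$ is again such a set, so $k|G$ is $\theta$-heavy. Every nonempty subset $A$ of $Y=X\setminus G$ has a point $t$ with $k_t(A)<\theta$. Removing such points one at a time, we well-order $Y$ so that
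$$k_t(\{s\in Y:s\succeq t\})<\theta\quad\text{for all } t\in Y.$$
Colour $Y$ in this order with a finite number $n\ge1/\theta$ of colours, giving $t$ a colour whose earlier occurrences have $k_t$-measure at most $1/n$. This shows that $r(k|Y)\le2\theta$. By i, $r(k|G)=r(k)$. QED

Call a set $\mathcal D$ of resistant kernels *dense and open below $k$* if every resistant $l\le k$ lies above a member of $\mathcal D$, and every resistant kernel below a member of $\mathcal D$ belongs to $\mathcal D$. A *layer* is a family of kernels which live on their domains and have pairwise disjoint domains. A layer may be very large. The point of the next lemma is that countably many layers suffice.

*Decomposition Lemma.* If $\mathcal D$ is dense and open below $k$, there are layers $\mathcal L_n\subseteq\mathcal D$ $(n<\omega)$ and a negligible kernel $\rho$ such that
$$k=\rho+\sum_n\ \sum_{l\in\mathcal L_n}l .$$

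Proof. We subtract layers from $k$ in stages $p=1,2,\dots$. Stage $p$ begins with $Y_0=X$ and has steps $i=0,\dots,p$. At step $i$ take a maximal layer of $1/p$-heavy members of $\mathcal D$ which lie below the current remainder and have domains inside $Y_i$. Subtract its members, and let $Y_{i+1}$ be the union of their domains. Since the domains are disjoint, the new remainder is a kernel.

A point of $Y_{p+1}$ would have lost mass at least $(p+1)/p$, so $Y_{p+1}=\emptyset$. Hence the sets $Z_{p,i}=Y_i\setminus Y_{i+1}$ $(0\le i\le p)$ partition $X$.

Let $\rho$ be the decreasing limit of the remainders over all stages. By the maximality at step $i$ of stage $p$, no $1/p$-heavy member of $\mathcal D$ below $\rho$ has its domain inside $Z_{p,i}$.

Suppose that $\rho$ is resistant. Choose $l\in\mathcal D$ with $l\le\rho$, and then $p$ with $r(l)>2/p$. By part i of the Kernel Lemma, $r(l|Z_{p,i})>2/p$ for some $i$. By part iv, $l|Z_{p,i}$ has a resistant $1/p$-heavy restriction. That restriction belongs to $\mathcal D$, lies below $\rho$, and has its domain inside $Z_{p,i}$. This is a contradiction. QED

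We use the following standard consequence of the work of Dodd and Jensen [3]; see also [9, Chapter 35].

*Fact.* Suppose that in some set-generic extension of the universe $V$ there is an elementary embedding of $V$ into a transitive class which moves an ordinal. Then there is an inner model with a measurable cardinal.

Indeed, if there is no such inner model, the core model is unchanged by set forcing and has, even in the extension, no nontrivial elementary embedding into a transitive class. The given embedding would restrict to one.

Proof of Colouring Theorem. Suppose that there are resistant kernels on $X$. Force with the set of them, ordered by $\le$, and let $\Gamma$ be generic. Let $\mathcal U$ consist of the subsets of $X$ in $V$ which contain the domain of some member of $\Gamma$.

If $k$ is resistant then so is $k|A$ or $k|(X\setminus A)$, by the Kernel Lemma. Hence $\mathcal U$ is an ultrafilter on the subsets of $X$ in $V$. It contains no singleton, since a kernel with a one-point domain is negligible. Form the ultrapower of $V$ by $\mathcal U$, using functions in $V$. We show that it is well-founded. The outline is the usual one for precipitous ideals [9, Chapter 22], with decompositions in place of maximal antichains.

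Suppose it is not. Then there are a resistant $k$ and names $\dot f_n$ such that $k$ forces that each $\dot f_n$ is an ordinal-valued function on $X$ lying in $V$, and that
$$\{t:\dot f_{n+1}(t)<\dot f_n(t)\}\in\mathcal U .$$
We may assume that $k$ decides $\dot f_0$.

We build a tree whose nodes are labelled by resistant kernels, with $k$ at the root. A node $l$ of depth $n$ will force $\dot f_n=f^l$ for some function $f^l\in V$. Given such a node, let $\mathcal D_l$ consist of the resistant $l'\le l$ which force $\dot f_{n+1}=f^{l'}$ for some $f^{l'}\in V$ satisfying
$$f^{l'}(t)<f^l(t)\quad\text{for all } t \text{ in the domain of } l'. \tag{1}$$
This set is dense and open below $l$. To see density, first extend to decide $\dot f_{n+1}$. The set on which the inequality holds is then forced into $\mathcal U$, so a further extension has its domain inside that set.

Apply the Decomposition Lemma to $l$ and $\mathcal D_l$. The members of the layers become the children of $l$, a kernel that occurs in several layers giving a separate child for each. Call the negligible remainder $\rho^l$. The whole tree is constructed in $V$.

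The *type* of a node is the finite sequence of the indices of the layers used to reach it from the root. By induction on depth, nodes of the same type have disjoint domains. Each node other than the root lives on its domain, and so its remainder lives on that set too. By part ii of the Kernel Lemma, the sum $\rho^\sigma$ of the remainders of all nodes of type $\sigma$ is a negligible kernel.

Fix $t\in X$. We claim that for every node $l$,
$$l_t=\sum\{\rho^{l'}_t: l' \text{ is } l \text{ or a descendant of } l\}. \tag{2}$$
If $t$ is outside the domain of $l$, both sides vanish. For the other nodes use induction on the ordinal $f^l(t)$. The measure $l_t$ is $\rho^l_t$ plus the sum of $l'_t$ over the children $l'$ whose domains contain $t$. There are countably many such children, and by (1) the induction hypothesis applies to each. This proves (2).

At the root, (2) says that $k=\sum_\sigma\rho^\sigma$. There are only countably many types, so $k$ is negligible by part iii of the Kernel Lemma. This contradiction shows that the ultrapower is well-founded.

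Collapsing it gives an elementary embedding $j$ of $V$ into a transitive class. An injection of $X$ into the ordinals represents an ordinal different from every $j(\alpha)$, because $\mathcal U$ contains no singleton. So $j$ moves an ordinal, and the Fact applies. QED

Proof of Main Theorem. Assume i. The method of the Extension Theorem is right about any countable world at $\mu$-almost every moment, which gives ii. The Ultrafilter Lemma shows that ii implies iii.

Suppose that iv fails. A forecaster is a kernel on $\mathbb R$, so it has a $1/n$-thin colouring for every $n$. The colour classes of these colourings generate an unpredictable countable world. So iii fails.

Finally, Solovay [14] proved that i is consistent if a measurable cardinal is, and iv is false in $L$ by Scott's theorem [9, Chapter 17]. QED

## VI. *Entailment Alone*

A monotone method need not come from any measure, so the Colouring Theorem does not apply to it. We can nevertheless defeat it in two cases.

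*Invariance Theorem.* Every time-invariant monotone method has an unpredictable countable world.

Proof. Fix a basis of $\mathbb R$ over $\mathbb Q$. Let $P_n$ be the set of reals with exactly $n$ nonzero coordinates. If the world generated by the $P_n$ is unpredictable, we are done. Otherwise there are $n$ and $u\in P_n\setminus\mathrm{Err}(P_n)$.

Let $G$ be the group of reals whose coordinates vanish wherever those of $u$ do not. Then $P_n\cap(u+G)=\{u\}$, so $u\in\mathrm{Err}(\sim(u+G))$ by the Crossing Lemma. By time-invariance, $t\in\mathrm{Err}(\sim(t+G))$ for every $t$. The countably many cosets of $G$ therefore generate an unpredictable world. QED

*Constructibility Theorem.* If the continuum hypothesis holds and there is a Kurepa tree, then every monotone method has an unpredictable countable world. In particular this is so if $V=L$.

Proof. Both hypotheses hold in $L$ [9]. Numbering the nodes on each level of a Kurepa tree turns its branches into functions $h_\xi:\omega_1\to\omega$ $(\xi<\omega_2)$, any two of which agree at only countably many places.

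Suppose that a monotone method has no unpredictable countable world. Then the $\sigma$-ideal $I$ generated by its error sets is proper. By the continuum hypothesis there are countable-to-one functions $f:\mathbb R\to\omega_1$. For each of them let $J_f$ consist of the sets $A$ such that some countable-to-one $g:\mathbb R\to\omega_1$ is less than $f$ on $A$, apart from a set in $I$. Taking pointwise minima shows that $J_f$ is a $\sigma$-ideal, and it contains $I$. Some $J_f$ is proper, since otherwise we would obtain $f_0>f_1>\cdots$ outside a set in $I$. Fix such an $f$ and write $J=J_f$.

Countably many sets on which $f$ is injective cover $\mathbb R$, so one of them, $X$, is not in $J$. For each $\xi$ there is an $n$ such that
$$A_\xi=\{t\in X:h_\xi(f(t))=n\}\notin J .$$
Keep $\aleph_2$ indices $\xi$ with the same $n$. Any two of the corresponding sets $A_\xi$ have countable intersection.

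We define $D\subseteq X$ by recursion on $f(t)$. Write $D_t=\{s\in D:f(s)<f(t)\}$. Put $t$ into $D$ if

1. $t\notin A_{\xi(s)}$ for every $s\in D_t$, and
2. $t\notin\varphi(\sim(A_\xi\setminus D_t))$ for some $\xi$.

In that case let $\xi(t)$ be such a $\xi$. For $t\in D$, condition 1 at later points shows that $D\setminus\{t\}$ misses $A_{\xi(t)}\setminus D_t$. So $t\notin\varphi(D)$ by (M). Thus $D\subseteq\mathrm{Err}(D)$, and $D\in I$.

Choose an index $\xi$ different from every $\xi(t)$, and put $Q=\ \sim(A_\xi\setminus D)$. Let $t\in A_\xi\setminus(D\cup\mathrm{Err}(Q))$. Then $t\notin\varphi(Q)$, so $t$ satisfies condition 2 by monotonicity. It must therefore fail condition 1. Choose $s\in D_t$ with $t\in A_{\xi(s)}$ and put $g(t)=f(s)<f(t)$. Let $g=f$ at all other points. Each $A_\xi\cap A_{\xi(s)}$ is countable, so $g$ is countable-to-one. Hence $A_\xi\in J$, a contradiction. QED

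## VII. *Conclusions*

In continuous time consistency has a cost. The Hardin-Taylor guarantee survives negation, exclusive disjunction and time-invariance together, but it survives no other kind of connective. A method that is almost always right about every predicate must sometimes predict an event while denying one of its logical consequences.

If we insist on consistency, or on coherent probabilities, the diagonal argument is no longer available, since the moments are not well-ordered. For finite worlds its conclusion is false. For countable worlds its conclusion holds unless there is an inner model with a measurable cardinal, and it fails if Lebesgue measure extends to all sets. So, provided measurable cardinals are consistent, ZFC does not decide whether every coherent forecaster can be defeated at every moment by a countable world.

We have not found the exact strength of the corresponding statement for monotone methods. A monotone method with no unpredictable countable world exists if Lebesgue measure extends to all sets, and none exists in $L$. Whether its existence requires an inner model with a measurable cardinal is left open.
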